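\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\overline{\tau}}
\newcommand{\He}{\operatorname{He}}

\begin{document}
\title{Forward-Delay Scheduling Approach to Robust Control of LPV Systems with Uncertain Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uncertainty in a time-varying delay limits the performance that can be certified for a linear parameter-varying (LPV) system. We strengthen and correct the scaled small-gain test of Tasoujian, Salavati, Grigoriadis and Franchek. Our sufficient condition for exponential stability and induced $\mathcal L_2$ performance is a parameter-dependent linear matrix inequality (LMI) of the same block size. Its Lyapunov matrix is scheduled on an auxiliary variable, the forward delay, and all its weights may depend on the parameters, subject to a growth bound. With constant weights, the delay-rate factor of the earlier test, which reaches $7/4$, is replaced by $1$ for all measurable delays in the given interval. None of the three constants in the LMI can be lowered with the other two fixed. Without a growth bound on its scaling, the earlier theorem is false for every positive delay-rate bound. For a scheduled oscillator with delayed output and any positive delay-rate bound, our LMI gives the exact worst-case gain. If that bound is at least one, every time-invariant integral quadratic constraint overestimates this gain by a factor that tends to infinity with the parameter range. So does every quadratic Lyapunov-Krasovskii functional scheduled on the current parameter and delay, provided the minimal delay is positive and the parameter may vary fast enough. A gain-scheduled state-feedback design is also derived.
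\end{abstract}

\begin{IEEEkeywords}
LPV time-delay systems, time-delay uncertainty, scaled small-gain theorem, scheduled scalings, induced $\mathcal L_2$ norm.
\end{IEEEkeywords}

\section{Introduction}

A controller designed from a model has to tolerate the difference between that model and the plant. Robust control describes this difference by inequalities, and the certified performance is only as good as those inequalities. When the plant varies with its operating point, a description that is the same at all operating points can be very conservative.

Delays are a common source of such uncertainty. An uncertain delay is usually written as a nominal value $\tau_n$ plus a perturbation bounded by $\mu$, with delay rate at most $\nu_\tau$ \cite{KN}. The input-output approach \cite{KL,FS} bounds the gain from $\dot x$ to $x(t-\tau(t))-x(t-\tau_n)$ by $\mu\sqrt{\mathscr F(\nu_\tau)}$. Shustin and Fridman \cite{SF} obtained a factor $\mathscr F$ that increases from $1$ at $\nu_\tau=1$ to $7/4$ for unrestricted rates. They also showed that the last value cannot be taken below $3/2$. The two-term approximation \cite{GZX,LG} compares the delayed state with the mean of two constant delays instead. Direct methods use a Lyapunov-Krasovskii functional (LKF) with reciprocally convex \cite{PKJ} or Bessel-Legendre \cite{SG} inequalities. Dynamic integral quadratic constraints (IQCs) were developed in \cite{KR}, and an infinite-dimensional uncertainty channel was recently proposed in \cite{TTSP}.

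For linear parameter-varying (LPV) systems, both LKFs \cite{Briat,SGF} and IQCs \cite{PS,Wu} lead to parameter-dependent linear matrix inequalities (LMIs). Tasoujian, Salavati, Grigoriadis and Franchek \cite[Theorem~1]{TSGF} combined an LKF for the nominal delay with the factor $\mathscr F(\nu_\tau)$ and a parameter-dependent scaling. The present paper improves that theorem in three ways.
\begin{itemize}
\item The Lyapunov matrix is scheduled on a \emph{forward delay}, which need not be measured. The resulting LMI exploits rate bounds below one and also covers arbitrary measurable delays in the given interval (Theorem~\ref{thm:main}).
\item For a constant scaling, $\mathscr F(\nu_\tau)$ is replaced by $1$ at every delay rate (Corollary~\ref{cor:one}). Because of the barrier $3/2$, no sharpening of the norm bound in \cite{SF} could give this.
\item All weights may be scheduled under a growth bound, with three explicit constants, none of which can be lowered with the others fixed. The scheduled scaling is unrestricted in \cite[Theorem~1]{TSGF}, and in that generality the statement is false for every $\nu_\tau>0$ (Theorem~\ref{thm:sharp}).
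\end{itemize}

Several ingredients are known. The signal decomposition is that of \cite{GZX,LG}; our observation is that the LMI of \cite{TSGF} remains valid when its nominal delayed state is read as their two-term mean. Multipliers with a bounded logarithmic derivative go back to \cite{FZ}, and the slack variables come from the descriptor method \cite{Fridman}. For $\nu_\tau<1$, the forward delay is the prediction horizon of predictor feedback \cite{Krstic}. Its use for fast delays is related to the zero equalities of \cite{KPJ}, whose cross terms are bounded there by a fixed quadratic form. Scheduling on the forward delay avoids that bound.

As a benchmark, we study an oscillator with delayed output whose frequency is scheduled in $[0,\Lambda]$. For every $\nu_\tau>0$, the new LMI returns the exact worst-case gain, which does not depend on $\Lambda$ (Theorem~\ref{thm:exact}). The bound of \cite{TSGF} grows at least linearly in $\Lambda$. For $\nu_\tau\ge1$, the bound from any time-invariant IQC, of any order, grows at least like $\sqrt\Lambda$. The same holds for any quadratic LKF scheduled on the current parameter and delay, if the minimal delay is positive and the parameter may vary fast enough (Theorem~\ref{thm:sep}). For general plants our condition is only sufficient, and we do not claim that it dominates high-order tests by itself. It can, however, be added to them (Corollary~\ref{cor:add}).

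We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite matrices, $|x|_X^2=x\T Xx$, and $\He X=X+X\T$. Blocks determined by symmetry are marked $\star$. The Sobolev space $H^1$ has the squared norm $\int(|x|^2+|\dot x|^2)$, and $x_t$ is the history $\theta\mapsto x(t+\theta)$. A function on a compact set is called $C^1$ if it is $C^1$ on a neighborhood of that set.

Section~\ref{sec:problem} contains the analysis condition, the optimality of its constants, and the controller design. Section~\ref{sec:example} treats the benchmark, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Stability and $\mathcal L_2$-Gain Analysis with a Forward Delay}

The plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(\rho)x+A_\tau(\rho)v+B_1(\rho)w+B_2(\rho)u,\\
z&=C_1(\rho)x+C_{1,\tau}(\rho)v+D_{11}(\rho)w+D_{12}(\rho)u,\qquad v(t)=x(t-\tau(t)),
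\end{aligned}
\end{equation}
with state $x(t)\in\mathbb R^n$, disturbance $w$, control $u$ and controlled output $z$. The coefficients are continuous on a compact set $\mathscr P\subset\mathbb R^{n_s}$. The parameter belongs to the set $\mathscr F^\nu_{\mathscr P}$ of Lipschitz functions $\rho:\mathbb R_+\to\mathscr P$ with $|\dot\rho_i|\le\nu_i$.

Let $0<\mu\le\tau_n$, $\tl=\tau_n-\mu$ and $\tu=\tau_n+\mu$. For $\nu_\tau\in[0,\infty]$, the delay belongs to
\[
\mathscr T^{\nu_\tau}=\{\tau:\mathbb R_+\to[\tl,\tu]\text{ measurable}:\ \tau(t')-\tau(t)\le\nu_\tau(t'-t)\text{ for }t'>t\}.
\]
This set contains the differentiable delays $\tau(\rho(t))$ of \cite{TSGF}, and $\mathscr T^\infty$ has no rate restriction. The initial history $\phi$ is continuous on $[-\tu,0]$, and solutions are absolutely continuous for $t\ge0$. There are two objectives, both uniform over $\mathscr F^\nu_{\mathscr P}$ and $\mathscr T^{\nu_\tau}$:
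\begin{itemize}
\item exponential stability, that is, $|x(t)|\le c_0e^{-\lambda t}\|\phi\|_\infty$ for $w=0$ and some $c_0,\lambda>0$;
\item gain at most $\gamma$, that is, $\|z\|_2\le\gamma\|w\|_2$ for $\phi=0$.
\end{itemize}

Following \cite{GZX,LG}, we split the delayed state as
\begin{equation}\label{eq:split}
v=a+\mu u_1,\qquad a(t)=\tfrac12\big(x(t-\tl)+x(t-\tu)\big).
\end{equation}
For $\alpha>0$ define
\begin{equation}\label{eq:const}
q=e^{\alpha\tau_n}\cosh(\alpha\mu),\qquad r=\frac{q-1}{\alpha},\qquad f=e^{\alpha\tau_n}\frac{\sinh(\alpha\mu)}{\alpha\mu},
\end{equation}
and for $\alpha=0$ take the limits $(q,r,f)=(1,\tau_n,1)$.

An \emph{$\alpha$-weight} is a Lipschitz function $X:\mathbb R_+\to\mathbb S^n_+$ with $\dot X\preceq2\alpha X$ almost everywhere. We put $X(t)=X(0)$ for $t<0$. Since $e^{-2\alpha t}X(t)$ is nonincreasing,
\begin{equation}\label{eq:weight}
X(t)\preceq e^{2\alpha\theta}X(t-\theta)\qquad(\theta\ge0).
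\end{equation}
In the next two lemmas, $T>0$ and $x\in H^1(-\tu,T)$ are arbitrary. The symbol $\lesssim$ means $\le$ up to an \emph{additive} term $c_0\|x\|^2_{H^1(-\tu,0)}$, where $c_0$ depends only on $\alpha,\tau_n,\mu$ and a bound on $X(0)$.

\begin{lemma}[Weighted two-term bounds]\label{lem:two}
For every $\alpha$-weight $X$ and every $\tau\in\mathscr T^\infty$,
\[
\int_0^T|a|_X^2\lesssim q^2\!\int_0^T|x|_X^2,\qquad
\int_0^T|x-a|_X^2\lesssim r^2\!\int_0^T|\dot x|_X^2,\qquad
\int_0^T|u_1|_X^2\lesssim f^2\!\int_0^T|\dot x|_X^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be a finite positive measure on $[0,\tu]$, and let $h(t)=\int k(t,\theta)y(t-\theta)\,d\mathfrak m(\theta)$ with a scalar kernel $|k|\le1$. By \eqref{eq:weight},
\[
|h(t)|_{X(t)}\le\int e^{\alpha\theta}|y(t-\theta)|_{X(t-\theta)}\,d\mathfrak m(\theta).
\]
Minkowski's inequality then gives
\[
\int_0^T|h|_X^2\le\Big(\int e^{\alpha\theta}d\mathfrak m\Big)^2\int_{-\tu}^T|y|_X^2 .
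\]
Apply this to $a$, with masses $1/2$ at $\tl$ and $\tu$, and to
\[
x(t)-a(t)=\frac12\Big(\int_0^{\tl}+\int_0^{\tu}\Big)\dot x(t-\theta)\,d\theta,\qquad
u_1(t)=\frac1{2\mu}\int_{\tl}^{\tu}\operatorname{sgn}(\theta-\tau(t))\,\dot x(t-\theta)\,d\theta .
\]
The three values of $\int e^{\alpha\theta}d\mathfrak m$ are $q$, $r$ and $f$.
\end{proof}

The second lemma charges the energy of $v$ to the time at which the state was produced. Put
\[
\mathscr K=[0,1/(1-\nu_\tau)]\ \text{ if }\nu_\tau<1,\qquad \mathscr K=[0,\infty)\ \text{ if }\nu_\tau\ge1 .
\]

\begin{lemma}[Forward delay]\label{lem:fwd}
Suppose that either $\nu_\tau<1$ and $\tau\in\mathscr T^{\nu_\tau}$, or $\nu_\tau\ge1$ and $\tau\in\mathscr T^\infty$ takes finitely many values. Then there is a locally Lipschitz $\sigma:\mathbb R_+\to[\tl,\tu]$, with $\kappa=1+\dot\sigma\in\mathscr K$ almost everywhere, such that every $\alpha$-weight $X$ satisfies
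\[
\int_0^T|v|_X^2\lesssim\int_0^T\kappa e^{2\alpha\sigma}|x|_X^2 .
\]
\end{lemma}

\begin{proof}
For $s\ge0$ let $E_s=\{t\ge0:t-\tau(t)\le s\}$, and define $\psi$ and $\sigma$ by
\[
\int_0^{\psi(s)}e^{2\alpha t}dt=\int_{E_s}e^{2\alpha t}dt,\qquad\sigma(s)=\psi(s)-s .
\]
The function $\psi$ is nondecreasing. The inclusions $[0,s+\tl]\subset E_s\subset[0,s+\tu]$ give $\sigma(s)\in[\tl,\tu]$.

Let $s<s'$. In the first case, $t-\tau(t)$ increases at rate at least $1-\nu_\tau$. Hence $E_s$ is an interval with right endpoint $\psi(s)$, and $\psi(s')-\psi(s)\le(s'-s)/(1-\nu_\tau)$. In the second case, if $\tau$ takes $N$ values, then $E_{s'}\setminus E_s$ has measure at most $N(s'-s)$. In both cases $\psi$ is locally Lipschitz and $\kappa=\dot\psi\in\mathscr K$.

By the definition of $\psi$, the image of the measure $e^{2\alpha t}dt$ under $t\mapsto t-\tau(t)$ equals $e^{2\alpha\psi(s)}\kappa(s)\,ds$ on $(0,\infty)$. Put $h(s)=|x(s)|^2_{X(s)}$ and integrate $e^{-2\alpha s}h(s)$ over $(0,T]$ against this image measure:
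\[
\int_{E_T\setminus E_0}e^{2\alpha\tau(t)}h(t-\tau(t))\,dt=\int_0^T\kappa e^{2\alpha\sigma}h\,ds .
\]
By \eqref{eq:weight}, the left integrand is at least $|v(t)|^2_{X(t)}$. Also $[0,T]\subset E_T$. Finally, $E_0\subset[0,\tu]$ contributes at most $\tu e^{2\alpha\tu}\max_{[-\tu,0]}h$, which is absorbed in $\lesssim$.
\end{proof}

For $\nu_\tau<1$ and continuous $\tau$, the number $\sigma(s)$ is the time that $x(s)$ waits before it is used. We now treat $\sigma$ as one more scheduling parameter. For a matrix function $X$, write $\dot X=\sum_i\dot\rho_i\,\partial X/\partial\rho_i$ and $X_\sigma=\partial X/\partial\sigma$. A tuple $(\rho,\dot\rho,\sigma,\kappa)$ is \emph{admissible} if $\rho\in\mathscr P$, $|\dot\rho_i|\le\nu_i$, $\sigma\in[\tl,\tu]$ and $\kappa\in\mathscr K$.

\begin{theorem}\label{thm:main}
Let $\alpha\ge0$ and $\gamma>0$. Suppose that there are $C^1$ functions $P(\rho,\sigma)\in\mathbb S^n_{++}$ and $Q(\rho),R(\rho),S(\rho),M(\rho)\in\mathbb S^n_+$ with the following property. At every admissible tuple,
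\begin{equation}\label{eq:growth}
\dot X\preceq2\alpha X\qquad\text{for }X=Q,R,S,M,
\end{equation}
and there are $V_1,V_2,V_3\in\mathbb R^{n\times n}$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\Omega_{11}&P-V_1\T+A\T V_2&R+V_1\T A_\tau+A\T V_3&\mu V_1\T A_\tau&V_1\T B_1&C_1\T\\
\star&r^2R+f^2S-\He V_2&V_2\T A_\tau-V_3&\mu V_2\T A_\tau&V_2\T B_1&0\\
\star&\star&\Omega_{33}&\mu(V_3\T A_\tau-M)&V_3\T B_1&C_{1,\tau}\T\\
\star&\star&\star&-S-\mu^2M&0&\mu C_{1,\tau}\T\\
\star&\star&\star&\star&-\gamma^2I&D_{11}\T\\
\star&\star&\star&\star&\star&-I
\end{bmatrix}\prec0,
\end{equation}
where
\begin{align*}
\Omega_{11}&=\dot P+(\kappa-1)P_\sigma+\kappa e^{2\alpha\sigma}M+q^2Q-R+\He(V_1\T A),\\
\Omega_{33}&=-Q-R-M+\He(V_3\T A_\tau).
\end{align*}
Then \eqref{eq:sys} with $u=0$ is exponentially stable and has gain at most $\gamma$, uniformly over $\mathscr F^\nu_{\mathscr P}$ and $\mathscr T^{\nu_\tau}$.
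\end{theorem}

\begin{proof}
\emph{Pointwise inequality.} Let $v=a+\mu u_1$, and let $\dot x$ and $z$ stand for the right sides of \eqref{eq:sys}. Consider the following quadratic form in $(x,a,u_1,w)$:
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi={}&x\T[\dot P+(\kappa-1)P_\sigma]x+2x\T P\dot x+|z|^2-\gamma^2|w|^2\\
&+\big(q^2|x|_Q^2-|a|_Q^2\big)+\big(r^2|\dot x|_R^2-|x-a|_R^2\big)\\
&+\big(f^2|\dot x|_S^2-|u_1|_S^2\big)+\big(\kappa e^{2\alpha\sigma}|x|_M^2-|v|_M^2\big).
\end{aligned}
\end{equation}
Let $\Phi_0$ be the same expression with $\dot x$ as an independent variable. By a Schur complement in the last block, \eqref{eq:lmi} says that
\begin{equation}\label{eq:desc}
\Phi_0+2(V_1x+V_2\dot x+V_3a)\T(Ax+A_\tau v+B_1w-\dot x)
\end{equation}
is negative definite in $(x,\dot x,a,u_1,w)$. Hence $\Phi$ is negative definite.

The form $\Phi$ is affine in $\kappa$. If $\mathscr K$ is unbounded, the coefficient of $\kappa$ must be negative semidefinite, so $\kappa=0$ is the worst case. In either case, compactness gives $\varepsilon>0$ such that
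\begin{equation}\label{eq:margin}
\Phi\le-\varepsilon(|x|^2+|\dot x|^2)
\end{equation}
at all admissible tuples.

\emph{Integration.} Fix a trajectory with $\phi\in H^1$, and fix $T>0$. If $\nu_\tau<1$, put $\tau^k=\tau$. Otherwise, choose finite-valued $\tau^k\in\mathscr T^\infty$ converging uniformly to $\tau$. Let $v^k(t)=x(t-\tau^k(t))$, and let $\sigma^k$ be the forward delay of $\tau^k$.

Evaluate \eqref{eq:margin} along the original trajectory, with $a,u_1$ from \eqref{eq:split} and with $(\sigma,\kappa)=(\sigma^k,1+\dot\sigma^k)$. The first two terms of \eqref{eq:Phi} are then the time derivative of $x\T P(\rho,\sigma^k)x$. By \eqref{eq:growth}, the matrices $Q,R,S,M$ are $\alpha$-weights along $\rho$. Lemmas~\ref{lem:two} and~\ref{lem:fwd}, together with $P\succeq0$, give
\[
\int_0^T\big(|z|^2-\gamma^2|w|^2+\varepsilon|x|^2+\varepsilon|\dot x|^2\big)\le c_1\|\phi\|_{H^1}^2+\int_0^T\big(|v|_M^2-|v^k|_M^2\big),
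\]
where $c_1$ is independent of $k$, $T$ and the trajectory. Since $x$ is uniformly continuous on $[-\tu,T]$, the last integral tends to zero as $k\to\infty$. Taking $\phi=0$ proves the gain bound.

\emph{Decay.} Let $w=0$, let $\phi$ be continuous, and put $E(t)=\int_t^\infty(|x|^2+|\dot x|^2)$. The parameter and delay classes are invariant under forward shifts. Starting the preceding estimate at time $t+\tu$, with $t\ge0$, shows that $E$ is finite and that
\[
E(t+\tu)\le c_2\|x\|^2_{H^1(t,t+\tu)}=c_2\big(E(t)-E(t+\tu)\big),\qquad c_2=c_1/\varepsilon .
\]
Thus $E(t+\tu)\le\frac{c_2}{1+c_2}E(t)$. Moreover, $E(0)\le(1+c_2)\|x\|^2_{H^1(0,\tu)}\le c_3\|\phi\|_\infty^2$ by Gronwall's inequality. Since $|x(t)|^2\le E(t)$, exponential stability follows.
\end{proof}

\begin{remark}\label{rem:proj}
At a given tuple, \eqref{eq:lmi} is solvable in $V_1,V_2,V_3$ if and only if $\Phi$ is negative definite. Indeed, the projection lemma \cite{GA} states that $\Psi+\He(E\T V\T G)\prec0$ has a solution $V$ if and only if $\Psi$ is negative definite on both $\ker E$ and $\ker G$. For \eqref{eq:desc}, one kernel is given by the dynamics, where $\Phi_0=\Phi$. The other is $x=\dot x=a=0$, where $\Phi_0\le\Phi(0,0,u_1,w)$ because $R,S\succeq0$. This argument holds for any values of $q,r,f$.
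\end{remark}

\begin{remark}
For fixed $\alpha$ the conditions are convex, and only extreme values of $\dot\rho$ and $\kappa$ need checking. For $\nu_\tau\ge1$, this means imposing \eqref{eq:lmi} at $\kappa=0$ together with $P_\sigma+e^{2\alpha\sigma}M\preceq0$. With $\alpha=0$, constant $M$ and $P=P_0(\rho)+(\tu-\sigma)M$, the variable $\kappa$ drops out and only $\sigma=\tl,\tu$ need checking.
\end{remark}

The LMI of \cite[Theorem~1]{TSGF} is \eqref{eq:lmi} with
\begin{equation}\label{eq:old}
M=0,\qquad P=P(\rho),\qquad Q,R\text{ constant},\qquad(q,r,f^2)=(1,\tau_n,\mathscr F(\nu_\tau)),
\end{equation}
with $Q,R,S\succ0$ and without \eqref{eq:growth}.

\begin{corollary}\label{cor:one}
Suppose that the LMI specified by \eqref{eq:old} holds with $\mathscr F(\nu_\tau)$ replaced by the number $f^2$ of \eqref{eq:const}, and that $\dot S\preceq2\alpha S$. Then both objectives hold over all of $\mathscr T^\infty$. In particular, for constant $S$ the factor $\mathscr F(\nu_\tau)$ can be replaced by $1$.
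\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}, applying Lemma~\ref{lem:two} with growth rate $0$ to $Q,R$ and with growth rate $\alpha$ to $S$.
\end{proof}

After rescaling $S$ and $u_1$, the LMI specified by \eqref{eq:old} involves $\mu$ and $\mathscr F$ only through $\mu\sqrt{\mathscr F}$. For constant $S$ and unrestricted rates, Corollary~\ref{cor:one} therefore multiplies the certified radius $\mu$ by $\sqrt7/2$, up to the limit $\mu\le\tau_n$.

\begin{corollary}\label{cor:add}
Suppose that a locally integrable function $\varsigma$ is attached to each trajectory with $\phi\in H^1$, and that $\int_0^T\varsigma\ge-c_0\|\phi\|^2_{H^1}$ for all $T$, with a common $c_0$. Then Theorem~\ref{thm:main} remains true, with $P\succeq0$, if \eqref{eq:lmi} is replaced by
\[
\Phi+\varsigma\le-\varepsilon(|x|^2+|\dot x|^2)
\]
along all these trajectories, for all $\sigma\in[\tl,\tu]$ and $\kappa\in\mathscr K$, with a common $\varepsilon>0$.
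\end{corollary}

\begin{proof}
Integrate this inequality in place of \eqref{eq:margin}. Only $c_1$ changes.
\end{proof}

For example, $\varsigma$ can be the derivative of a nonnegative LKF bounded by a multiple of $\|x_t\|^2_{H^1}$, or a storage derivative plus the supply rate of a hard IQC. Setting $P=Q=R=S=M=0$ then returns the strict form of that test, so the combined test is never weaker.

\subsection{Optimality of the Constants and Need for a Growth Bound}

We first show how a violated integral inequality produces a plant that passes the LMI without being asymptotically stable. Fix positive numbers $q',r',f'$. For positive scalar functions $Q(t),R(t),S(t)$, put $W=r'^2R+f'^2S$ and
\begin{align*}
m(y,v)&=\min_a\big\{Q|a|^2+R|y-a|^2+S|v-a|^2/\mu^2\big\},\\
\Sigma[y](t)&=q'^2Qy(t)^2+W\dot y(t)^2-m\big(y(t),y(t-\tau(t))\big).
\end{align*}
The form $m$ is positive definite. Dropping one of its first two terms gives
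\begin{equation}\label{eq:m}
m(y,v)\ge\max\Big\{\frac{|v|^2}{1/Q+\mu^2/S},\ \frac{|v-y|^2}{1/R+\mu^2/S}\Big\}.
\end{equation}

\begin{lemma}\label{lem:real}
Let the scalar functions $y$, $\tau\in\mathscr T^{\nu_\tau}$ and $Q,R,S>0$ be smooth with a common period, and suppose that $\Sigma[y]$ has negative mean. Then there is a system \eqref{eq:sys} with $n=2$ such that:
\begin{itemize}
\item \eqref{eq:lmi} holds with $(q',r',f')$ in place of $(q,r,f)$, with $M=0$, a constant $P\succ0$, and weights $e^{\rho_1}I,e^{\rho_2}I,e^{\rho_3}I$;
\item the rate bounds $\nu_1,\nu_2,\nu_3$ are the maxima of $|\dot Q/Q|,|\dot R/R|,|\dot S/S|$;
\item for $w=u=0$, the delay $\tau$ and some $\rho\in\mathscr F^\nu_{\mathscr P}$, there is a nonzero periodic solution.
\end{itemize}
\end{lemma}

\begin{proof}
Take $P=\operatorname{diag}(p_1,p_2)$ with $p_2\ge p_1>0$ and $p_1^2\ge q'^2QW$ at all times. For $x,\dot x,v\in\mathbb R^2$ and $\xi=(x,v)$, complete the square:
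\[
\Theta:=2x\T P\dot x+q'^2Q|x|^2+W|\dot x|^2-m(x,v)=W|\dot x+Px/W|^2-|\xi|_\Gamma^2 .
\]
Here $|\xi|^2_\Gamma=|Px|^2/W-q'^2Q|x|^2+m(x,v)$, so $\Gamma(t)\succ0$.

Let $\bar\Sigma<0$ be the mean of $\Sigma[y]$. The function $\bar\Sigma-\Sigma[y]-2p_1y\dot y$ has mean zero, so it has a positive periodic primitive $h$. Along $x_*=(y,\sqrt{h/p_2})$, with $\xi_*(t)=(x_*(t),x_*(t-\tau(t)))$, we have
\[
\Theta=\bar\Sigma+\Sigma[\sqrt h]/p_2 .
\]
Choose $p_2$ so large that this is negative at all times. With $b=\dot x_*+Px_*/W$, this says $W|b|^2<|\xi_*|_\Gamma^2$. Define
\[
[\,A\ \ A_\tau\,]=[\,-P/W\ \ 0\,]+\frac{b\,\xi_*\T\Gamma}{|\xi_*|^2_\Gamma},
\]
and let all other system matrices vanish. Then $x_*$ is a solution. For any $\xi\ne0$ and $\dot x=Ax+A_\tau v$, the Cauchy-Schwarz inequality gives
\[
\Theta\le\big(W|b|^2/|\xi_*|_\Gamma^2-1\big)|\xi|_\Gamma^2<0 .
\]
We have $\Phi\le\Theta-\gamma^2|w|^2$ in general, and $\Phi\le-Q|a|^2-\gamma^2|w|^2$ when $\xi=0$. Hence $\Phi$ is negative definite at each time.

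Finally, let $\rho(t)$ list $\log Q$, $\log R$, $\log S$, $\tau$ and the entries of $A,A_\tau$. Let $\mathscr P$ be its range, and put $\nu_i=\max|\dot\rho_i|$. The coefficients of $\Phi$ depend only on $\rho$, so Remark~\ref{rem:proj} supplies slack matrices $V_i(\rho)$. They can be made smooth by a partition of unity.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $0<\mu\le\tau_n$ and positive $q',r',f'$. In each of the following cases there is a second-order LPV system that satisfies \eqref{eq:lmi} with the constants $(q',r',f')$, with $M=0$ and constant $P\succ0$, but is not asymptotically stable.
\begin{itemize}
\item[(a)] For some $\alpha\ge0$, the constants \eqref{eq:const} satisfy $q'+\alpha\mu f'<q+\alpha\mu f$ or $r'+\mu f'<r+\mu f$. Here the weights satisfy \eqref{eq:growth} and the delay is constant. Thus none of $q,r,f$ can be lowered with the other two fixed.
\item[(b)] $\nu_\tau>0$ and $q'=1$. Here $Q,R$ are constant, $S(\rho)$ is not required to satisfy \eqref{eq:growth}, and the delay is smooth and is a coordinate of $\rho$. Thus \cite[Theorem~1]{TSGF} is false as stated, and no other finite factor in place of $\mathscr F(\nu_\tau)$ repairs it.
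\end{itemize}
\end{theorem}

\begin{proof}
In each case we construct the data of Lemma~\ref{lem:real}.

(a) Take $\tau\equiv\tu$, and first let $\alpha>0$. By \eqref{eq:const},
\[
q+\alpha\mu f=e^{\alpha\tu},\qquad r+\mu f=(e^{\alpha\tu}-1)/\alpha .
\]
For $y=e^{-\alpha t}$ and $(Q,R,S)=e^{2\alpha t}(Q_0,R_0,S_0)$, the function $\Sigma[y]$ is a constant $\Sigma_0$. If $\beta=q'+\alpha\mu f'<e^{\alpha\tu}$, choose $Q_0=1/q'$ and $S_0=\mu/(\alpha f')$. Then \eqref{eq:m} gives
\[
\Sigma_0\le\beta-e^{2\alpha\tu}/\beta+\alpha^2r'^2R_0 .
\]
If instead $\beta=r'+\mu f'<(e^{\alpha\tu}-1)/\alpha$, choose $R_0=1/r'$ and $S_0=\mu/f'$. Then
\[
\Sigma_0\le\alpha^2\beta-(e^{\alpha\tu}-1)^2/\beta+q'^2Q_0 .
\]
In both cases $\Sigma_0<0$ once the remaining weight is small.

To obtain periodic data, multiply $y$ by a smooth cutoff that equals $1$ on $[0,L]$, is supported in $[-1,L+1]$, and has transitions of fixed shape. The integral of $\Sigma[y]$ becomes $L\Sigma_0+O(1)$, which is negative for large $L$. Outside $[-1,L+1+\tu]$ the integrand vanishes whatever the weights are. We may therefore return the weights smoothly to their starting values, with logarithmic slopes in $[-2\alpha,2\alpha]$, and repeat periodically. Then $\nu_1,\nu_2,\nu_3\le2\alpha$, which gives \eqref{eq:growth}.

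For $\alpha=0$ use constant weights. If $q'<1$, take $y=Q=R=1$ and $S$ large; then $\Sigma[y]\le q'^2-1/(1+\mu^2/S)<0$. If $\beta=r'+\mu f'<\tu$, take $y=\sin\omega t$, $R=1/r'$ and $S=\mu/f'$. Twice the mean of $\Sigma[y]$ is at most
\[
\beta\omega^2-4\sin^2(\omega\tu/2)/\beta+q'^2Q,
\]
which is negative when first $\omega$ and then $Q$ are chosen small.

(b) Let $\tau(t)=\tau_n+\mu\sin\omega t$ with $0<\mu\omega<\min\{\nu_\tau,1\}$, and put $L=\pi/\omega$. The map $t\mapsto t-\tau(t)$ sends $I_1=[-L/2,L/2]$ onto an interval $I_2$ of length $L-2\mu$. Work modulo the period $2L$, and let $\epsilon=\mu/4$. Choose a smooth $0\le y\le1$ that equals $1$ on $I_2$ and vanishes outside the $\epsilon$-neighborhood of $I_2$.

Take $Q=1$ and $R=\delta$. Choose a smooth $S>0$ that equals $\delta$ on the two transition intervals of $y$, and equals $1/\delta$ outside a set of measure $4\epsilon$. Since $y(t-\tau(t))=1$ on $I_1$, \eqref{eq:m} gives
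\[
\int_0^{2L}\Sigma[y]\le L-2\mu+2\epsilon+\delta(r'^2+f'^2)\int_0^{2L}\dot y^2-\frac{L-4\epsilon}{1+\mu^2\delta}.
\]
The right side tends to $-\mu/2$ as $\delta\to0$.
\end{proof}

The failure in (b) arises because a time-varying scaling does not commute with the delay operator. Corollary~\ref{cor:one} is a corrected form of the statement.

\subsection{State-Feedback LPV Controller Design}

The forward delay depends on future values of $\tau$, so a controller cannot use it. The slack variables keep it out of the feedback gain. We use the change of variables of \cite[Theorem~2]{TSGF}, but with a constant matrix $U$, so that the congruence commutes with differentiation.

\begin{theorem}\label{thm:syn}
Fix $\alpha\ge0$, $\gamma>0$ and real $\lambda_2,\lambda_3$. Suppose that there are a constant $U\in\mathbb R^{n\times n}$, a continuous $Y(\rho)$, and $C^1$ functions $\tilde P(\rho,\sigma)\succ0$ and $\tilde Q(\rho),\tilde R(\rho),\tilde S(\rho),\tilde M(\rho)\succeq0$ such that, at every admissible tuple, the last four satisfy \eqref{eq:growth} and
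\begin{equation}\label{eq:syn}
\begin{bmatrix}
\Xi_{11}&\tilde P-U+\lambda_2\mathcal A\T&\tilde R+A_\tau U+\lambda_3\mathcal A\T&\mu A_\tau U&B_1&\mathcal C\T\\
\star&\Xi_{22}&\lambda_2A_\tau U-\lambda_3U\T&\lambda_2\mu A_\tau U&\lambda_2B_1&0\\
\star&\star&\Xi_{33}&\mu(\lambda_3A_\tau U-\tilde M)&\lambda_3B_1&U\T C_{1,\tau}\T\\
\star&\star&\star&-\tilde S-\mu^2\tilde M&0&\mu U\T C_{1,\tau}\T\\
\star&\star&\star&\star&-\gamma^2I&D_{11}\T\\
\star&\star&\star&\star&\star&-I
\end{bmatrix}\prec0 .
\end{equation}
Here $\mathcal A=AU+B_2Y$, $\mathcal C=C_1U+D_{12}Y$, and
\begin{align*}
\Xi_{11}&=\dot{\tilde P}+(\kappa-1)\tilde P_\sigma+\kappa e^{2\alpha\sigma}\tilde M+q^2\tilde Q-\tilde R+\He\mathcal A,\\
\Xi_{22}&=r^2\tilde R+f^2\tilde S-\lambda_2\He U,\qquad
\Xi_{33}=-\tilde Q-\tilde R-\tilde M+\lambda_3\He(A_\tau U).
\end{align*}
Then $U$ is invertible, and the feedback $u=Y(\rho)U^{-1}x$ achieves both objectives.
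\end{theorem}

\begin{proof}
The inequality $\Xi_{22}\prec0$ gives $\lambda_2\He U\succ0$, so $U$ is invertible. Put $X=(U^{-1})\T\tilde XU^{-1}$ for $X=P,Q,R,S,M$, and $(V_1,V_2,V_3)=(U^{-1},\lambda_2U^{-1},\lambda_3U^{-1})$. Since $U$ is constant, \eqref{eq:growth} is preserved. Congruence by $\operatorname{diag}(U,U,U,U,I,I)$ turns \eqref{eq:lmi} for the closed loop into \eqref{eq:syn}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Numerical Example Results and Discussions}\label{sec:example}

\subsection{Scheduled Oscillator Dynamics and Exact Gain}

Consider a damped oscillator whose frequency is the scheduling parameter and whose output is delayed:
\begin{equation}\label{eq:osc}
\dot x=(\rho J-I)x+w,\qquad z=x(t-\tau(t)),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\rho\in[0,\Lambda].
\end{equation}
Throughout this section $\Lambda>0$ and $\nu_\tau>0$. For $\nu_\tau\ge1$, put $c=\infty$ and
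\[
\gamma_*^2=\tfrac12\big(1+\sqrt{1+4\mu^2}\big).
\]
For $\nu_\tau<1$, put $c=\nu_\tau/(1-\nu_\tau)$, and let $\gamma_*\in(1,\sqrt{1+c})$ solve
\begin{equation}\label{eq:gstar}
\mu=\frac{c\gamma_*}{\sqrt{1+c-\gamma_*^2}}\arctan\sqrt{\frac{\gamma_*^2-1}{1+c-\gamma_*^2}} .
\end{equation}
The right side increases from $0$ to $\infty$ on this interval, so the root exists and is unique.

We will use a ramp delay $\tau_r$ on $\mathbb R$. With $t_0=\mu/c$, it equals $\tl$ for $t\le\tl-t_0$, equals $\tu$ for $t\ge\tu+t_0$, and is affine in between, with slope $\min\{\nu_\tau,1\}$. A change of variables gives, for $x\in H^1(\mathbb R)$,
\begin{equation}\label{eq:ramp}
\int_{\mathbb R}|x(t-\tau_r(t))|^2dt=\|x\|_2^2+
\begin{cases}c\int_{-t_0}^{t_0}|x|^2,&c<\infty,\\ 2\mu|x(0)|^2,&c=\infty.\end{cases}
\end{equation}
Signals on $\mathbb R$ may be used in lower bounds: approximate $x$ in $H^1$ by compactly supported functions, then translate each of them, together with $\tau_r$, into $\mathbb R_+$.

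\begin{theorem}\label{thm:exact}
For every $\Lambda>0$, $\nu_1\ge0$ and $\nu_\tau>0$, the worst-case gain of \eqref{eq:osc} equals $\gamma_*$. The conditions of Theorem~\ref{thm:main}, with $\alpha=0$, are feasible for every $\gamma>\gamma_*$.
\end{theorem}

\begin{proof}
Write $g=\gamma_*$, $k=\sqrt{g^2-1}/g$ and $b=g^2k<g^2$. If $c=\infty$, then $b=\mu$, and we put $p(\sigma)=\tau_n-\sigma$. If $c<\infty$, put $\omega=\sqrt{1+c-g^2}/g$, so that \eqref{eq:gstar} reads $\omega t_0=\arctan(k/\omega)$, and let
\[
p(\sigma)=-g^2\omega\tan\big(\omega(\sigma-\tau_n)/c\big).
\]
In both cases, on $[\tl,\tu]$,
\[
|p|\le b,\qquad p'+1=\frac{b^2-p^2}{cg^2}.
\]

Choose $\lambda>1$ with $\lambda g^2<\gamma^2$. Set $P=\lambda(g^2+p)I$, $M=\lambda I$, $Q=\epsilon I$ and $R=S=0$. Since $x\T Jx=0$, the parameter drops out of \eqref{eq:Phi}. Completing the square in $w$ gives
\begin{align*}
\Phi={}&-\lambda\Big|gw-\frac{g^2+p}{g}x\Big|^2-\lambda\Big(1-\frac{\kappa-1}{c}\Big)\frac{b^2-p^2}{g^2}|x|^2\\
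&-(\gamma^2-\lambda g^2)|w|^2-(\lambda-1)|v|^2+\epsilon(|x|^2-|a|^2).
\end{align*}
The second term is nonpositive because $\kappa\le1+c$. Since $g^2+p\ge g^2-b>0$, the first, third and fourth terms together are uniformly negative definite in $(x,w,v)$. Hence $\Phi$ is negative definite for small $\epsilon>0$, and Remark~\ref{rem:proj} gives feasibility. By Theorem~\ref{thm:main}, the gain is at most $g$.

For the reverse inequality, take $\rho=0$ and $\tau=\tau_r$, and use one coordinate of the state. Then $w=\dot x+x$ and $\|w\|_2^2=\|x\|_2^2+\|\dot x\|_2^2$. If $c=\infty$, let $x=e^{-k|t|}$. By \eqref{eq:ramp} and $\mu=g^2k$,
\[
\frac{\|z\|_2^2}{\|w\|_2^2}=\frac{1+2\mu k}{1+k^2}=g^2 .
\]
If $c<\infty$, let $x=\cos\omega t$ for $|t|\le t_0$, and $x=\cos(\omega t_0)e^{-k(|t|-t_0)}$ elsewhere. This function is $C^1$ and satisfies $g^2(x-\ddot x)=(1+c\mathbf 1_{[-t_0,t_0]})x$. Multiplying by $x$, integrating and using \eqref{eq:ramp} gives $\|z\|_2=g\|w\|_2$.
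\end{proof}

\subsection{Comparison with Other Tests and Discussion}

We compare with two classes of tests for \eqref{eq:osc}, with no limit on their order.

A \emph{time-invariant IQC certificate} of level $\gamma$ is a Hermitian multiplier $\Pi(j\omega)$ with two properties. First, its integral quadratic form in the Fourier transforms $(\hat x,\hat v)$ is bounded on $H^1\times\mathcal L_2$, and is nonnegative whenever $x$ vanishes for $t\le0$ and $v(t)=x(t-\tau(t))$ with $\tau\in\mathscr T^{\nu_\tau}$. Second, for almost all $\omega$, all $\rho\in[0,\Lambda]$ and all $\hat x,\hat v\in\mathbb C^2$,
\begin{equation}\label{eq:fdi}
\begin{bmatrix}\hat x\\\hat v\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}\hat x\\\hat v\end{bmatrix}+|\hat v|^2\le\gamma^2\big|\big((1+j\omega)I-\rho J\big)\hat x\big|^2 .
\end{equation}
An LPV dissipation test with a time-invariant multiplier, as in \cite{PS}, implies \eqref{eq:fdi} when $\rho$ is frozen, even if its storage function depends on $\rho$.

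A \emph{quadratic LKF certificate} of level $\gamma$ is a family of nonnegative quadratic forms $\mathcal V(\rho,\tau,\cdot)$ on $H^1(-\tu,0)$ such that
\begin{equation}\label{eq:diss}
\mathcal V(\rho(t),\tau(t),x_t)\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}(\gamma^2|w|^2-|z|^2)\qquad(0\le t_1\le t_2)
\end{equation}
along all trajectories with $\phi\in H^1$. The dependence on the current values of $\rho$ and $\tau$ is arbitrary.

\begin{theorem}\label{thm:sep}
The following bounds hold for \eqref{eq:osc}.
\begin{itemize}
\item[(a)] The LMI of \cite[Theorem~1]{TSGF} requires $\gamma^2>1+\mathscr F(\nu_\tau)\mu^2\Lambda^2$.
\item[(b)] Every time-invariant IQC certificate satisfies
\[
\gamma^2\ge1+\frac{\mu\Lambda}{\pi}\ \text{ if }\nu_\tau\ge1,\qquad
\gamma^2\ge1+c-\frac{4c^2}{\pi\mu\Lambda}\ \text{ if }0<\nu_\tau<1 .
\]
In both cases the bound exceeds $\gamma_*^2$ for large $\Lambda$.
\item[(c)] If $\nu_\tau\ge1$, $\ell=\tl/2>0$ and $\nu_1\ge\Lambda/\ell$, then every quadratic LKF certificate satisfies
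\[
\gamma^2\ge\frac{\mu\Lambda}{\pi(1+\pi^2/\ell^2)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Evaluate \eqref{eq:Phi} under \eqref{eq:old} at $\rho=\Lambda$ and $\dot\rho=0$. Let $x$ be a unit eigenvector of $P(\Lambda)$, and take $w=a=x$, so that $\dot x=\Lambda Jx$. Take $u_1=\sqrt{\mathscr F}\,\dot x$. The terms in $P$, $Q$ and $S$ vanish, and the term in $R$ is nonnegative. Hence $0>\Phi\ge1+\mathscr F\mu^2\Lambda^2-\gamma^2$.

(b) Let
\[
x(t)=\int_0^\Lambda(\cos\omega t,\ \sin\omega t)\T d\omega,\qquad v(t)=x(t-\tau_r(t)).
\]
The IQC holds for this pair by approximation and translation. The transform $\hat x$ vanishes for $|\omega|>\Lambda$ and satisfies $j\omega\hat x=|\omega|J\hat x$. With $\rho=\min\{|\omega|,\Lambda\}$, the right side of \eqref{eq:fdi} is therefore $\gamma^2|\hat x|^2$. Integrating over $\omega$ gives $\|v\|_2^2\le\gamma^2\|x\|_2^2$.

Now $\|x\|_2^2=2\pi\Lambda$ and $|x(0)|=\Lambda$. Also $|x(t)|\le2/|t|$, so that $\int_{|t|>t_0}|x|^2\le8/t_0$ when $c<\infty$. Both bounds follow from \eqref{eq:ramp}.

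(c) Identify $\mathbb R^2$ with $\mathbb C$, so that $w=\dot x+(1-j\rho)x$. Any $x\in H^1(\mathbb R)$ supported in $[0,\ell]$ is a trajectory with zero initial history, for any $\rho$, and its input vanishes after time $\ell$. On such functions, consider the real quadratic form
\[
\mathcal W(x)=\mathcal V(0,\tl,x_{2\ell}).
\]

Hold $\tau=\tl$ until time $2\ell$. Hold $\rho$ at a value $\omega\in[0,\Lambda]$ on $[0,\ell]$, and steer it to $0$ on $[\ell,2\ell]$, which the bound $\nu_1$ permits. Then \eqref{eq:diss} on $[0,2\ell]$ gives
\begin{equation}\label{eq:up}
\mathcal W(x)\le\gamma^2\|\dot x+(1-j\omega)x\|_2^2 .
\end{equation}
Given $\theta\in[0,\ell]$, keep $\tau=\tl$ until time $\theta+\tl\ge2\ell$, and then raise it to $\tu$ with slope one. The output equals $x(\theta)$ for a time $2\mu$. Since $\mathcal V\ge0$, \eqref{eq:diss} from time $2\ell$ onward gives
\begin{equation}\label{eq:low}
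\mathcal W(x)\ge2\mu|x(\theta)|^2 .
\end{equation}

Let $N=\lfloor\Lambda\ell/(2\pi)\rfloor+1$ and $\omega_i=2\pi i/\ell$ for $0\le i<N$. On $[0,\ell]$ define
\[
x_i^\theta(t)=\sin(\pi t/\ell)\,e^{j\omega_i(t-\theta)},\qquad x^\theta=\sum_{i=0}^{N-1}x_i^\theta,
\]
and extend these functions by zero. We have $x_i^\theta=\cos(\omega_i\theta)\,x_i^0+\sin(\omega_i\theta)\,(-jx_i^0)$. Hence the terms of $\mathcal W(x^\theta)$ with two different indices have mean zero over $\theta\in[0,\ell]$. By \eqref{eq:up} with $\omega=\omega_i$, the mean of $\mathcal W(x^\theta)$ is therefore at most
\[
N\gamma^2\,\frac\ell2\Big(1+\frac{\pi^2}{\ell^2}\Big).
\]
Since $x^\theta(\theta)=N\sin(\pi\theta/\ell)$, \eqref{eq:low} shows that the same mean is at least $\mu N^2$. The claim follows from $N\ge\Lambda\ell/(2\pi)$.
\end{proof}

Table~\ref{tab:gain} evaluates these formulas. Its first three rows are lower bounds, rounded down, on the best level that each method can certify.

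\begin{table}[ht]
\centering
\caption{Certified gain for \eqref{eq:osc} with $\mu=1$, $\tl=2\pi$, $\nu_\tau=\infty$ and $\nu_1\ge\Lambda/\pi$}
\label{tab:gain}
\begin{tabular}{lcc}
\hline
Method&$\Lambda=10^2$&$\Lambda=10^4$\\\hline
LMI of \cite{TSGF}&$>132$&$>13228$\\
Any time-invariant IQC certificate&$>5.72$&$>56.4$\\
Any quadratic LKF certificate&$>3.98$&$>39.8$\\
Theorem~\ref{thm:main} (equal to the true gain)&$1.272\ldots$&$1.272\ldots$\\\hline
\end{tabular}
\end{table}

\begin{remark}
The certificates in (b) and (c) use one quadratic form for all past frequencies. They must therefore allow for superpositions of oscillations that no single parameter trajectory produces at that input energy. The forward-delay term involves only $x\T Mx$ and its derivative, which the rotation does not affect. Theorem~\ref{thm:sep} does not cover functionals that depend on the past of $\rho$, nor nonquadratic arguments such as Razumikhin estimates.
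\end{remark}

\section{Conclusion}\label{sec:conclusion}

Scheduling the Lyapunov matrix on a forward delay gives sufficient analysis and state-feedback conditions for LPV systems with an uncertain varying delay, with the same block size as in \cite{TSGF}. Constant weights need no delay-rate factor. Scheduled weights cannot be left unrestricted, and under the growth bound \eqref{eq:growth} none of the constants \eqref{eq:const} can be lowered with the other two fixed. For the scheduled oscillator the condition is exact at every positive delay-rate bound. On that example, for rate bounds of at least one, it improves on all time-invariant IQCs by an unbounded factor. Under the assumptions of Theorem~\ref{thm:sep}(c), it does the same against all quadratic LKFs scheduled on the current parameter and delay.

\begin{thebibliography}{99}

\bibitem{KN} V.~L. Kharitonov and S.-I. Niculescu, ``On the stability of linear systems with uncertain delay,'' \emph{IEEE Trans. Autom. Control}, vol.~48, pp. 127--132, 2003.

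\bibitem{KL} C.-Y. Kao and B.~Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol.~40, pp. 1429--1434, 2004.

\bibitem{FS} E.~Fridman and U.~Shaked, ``Input-output approach to stability and $L_2$-gain analysis of systems with time-varying delays,'' \emph{Systems Control Lett.}, vol.~55, pp. 1041--1053, 2006.

\bibitem{SF} E.~Shustin and E.~Fridman, ``On delay-derivative-dependent stability of systems with fast-varying delays,'' \emph{Automatica}, vol.~43, pp. 1649--1655, 2007. For the bound $3/2$, see Remark~1 of the preprint arXiv:math/0511375.

\bibitem{GZX} K.~Gu, Y.~Zhang, and S.~Xu, ``Small gain problem in coupled differential-difference equations, time-varying delays, and direct Lyapunov method,'' \emph{Int. J. Robust Nonlinear Control}, vol.~21, pp. 429--451, 2011.

\bibitem{LG} X.~Li and H.~Gao, ``A new model transformation of discrete-time systems with time-varying delay and its application to stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~56, pp. 2172--2178, 2011.

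\bibitem{PKJ} P.~Park, J.~W. Ko, and C.~Jeong, ``Reciprocally convex approach to stability of systems with time-varying delays,'' \emph{Automatica}, vol.~47, pp. 235--238, 2011.

\bibitem{SG} A.~Seuret and F.~Gouaisbaut, ``Stability of linear systems with time-varying delays using Bessel-Legendre inequalities,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp. 225--232, 2018.

\bibitem{KR} C.-Y. Kao and A.~Rantzer, ``Stability analysis of systems with uncertain time-varying delays,'' \emph{Automatica}, vol.~43, pp. 959--970, 2007.

\bibitem{TTSP} A.~Talitckii, E.~S. Tognetti, P.~Seiler, and M.~M. Peet, ``A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization,'' arXiv:2610.37354, 2026.

\bibitem{Briat} C.~Briat, \emph{Linear Parameter-Varying and Time-Delay Systems: Analysis, Observation, Filtering \& Control}. Springer, 2015.

\bibitem{SGF} S.~Salavati, K.~Grigoriadis, and M.~Franchek, ``Reciprocal convex approach to output-feedback control of uncertain LPV systems with fast-varying input delay,'' \emph{Int. J. Robust Nonlinear Control}, vol.~29, pp. 5744--5764, 2019.

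\bibitem{PS} H.~Pfifer and P.~Seiler, ``Integral quadratic constraints for delayed nonlinear and parameter-varying systems,'' \emph{Automatica}, vol.~56, pp. 36--43, 2015.

\bibitem{Wu} F.~Wu, ``State feedback control of state-delayed LPV systems using dynamic IQCs,'' arXiv:2602.15282, 2026.

\bibitem{TSGF} S.~Tasoujian, S.~Salavati, K.~Grigoriadis, and M.~Franchek, ``Scaled small-gain approach to robust control of LPV systems with uncertain varying delay,'' arXiv:2004.04282, 2020.

\bibitem{FZ} M.~Freedman and G.~Zames, ``Logarithmic variation criteria for the stability of systems with time-varying gains,'' \emph{SIAM J. Control}, vol.~6, pp. 487--507, 1968.

\bibitem{Fridman} E.~Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

\bibitem{Krstic} M.~Krstic, ``Lyapunov stability of linear predictor feedback for time-varying input delay,'' \emph{IEEE Trans. Autom. Control}, vol.~55, pp. 554--559, 2010.

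\bibitem{KPJ} S.~H. Kim, P.~Park, and C.~Jeong, ``Robust $H_\infty$ stabilisation of networked control systems with packet analyser,'' \emph{IET Control Theory Appl.}, vol.~4, pp. 1828--1837, 2010.

\bibitem{GA} P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4, pp. 421--448, 1994.

\end{thebibliography}
\end{document}
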